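\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand*\cA{\mathcal A}
\newcommand*\cB{\mathcal B}
\newcommand*\cC{\mathcal C}
\newcommand*\cQ{\mathcal Q}
\newcommand*\cX{\mathcal X}
\newcommand*\Real{\mathbb R}
\newcommand*\Int{\mathbb Z}
\newcommand*\Rat{\mathbb Q}
\newcommand*\md{d_{\textup{\textsf m}}}
\newcommand*\mr{\le_{\textup{\textsf m}}}
\newcommand*\eps{\varepsilon}
\newcommand*\work{\textsf{work}}
\newcommand*\reset{\textsf{reset}}
\DeclareMathOperator\Tran{Tran}
\DeclareMathOperator\dom{dom}
\DeclareMathOperator\val{val}
\DeclareMathOperator\mx{top}

\title{Optimal Finite Quotients for Quantitative Specifications}
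\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A quantitative quotient of $\cB$ by $\cA$ is a specification whose
  distance from a component $\cX$ equals the distance from $\cA\|\cX$
  to $\cB$. We determine how many states such a quotient needs, for
  non-deterministic acceptance automata with interval weights which add
  up under composition. The quotient proposed earlier for this setting
  does not preserve distances. We give a new construction, which adds
  one coordinate to the labels and applies whenever the weights of
  $\cX$ are bounded or $\cA$ offers every action in every state. For
  the discounting distance with factor $\lambda$ and automata with $n$
  and $m$ states, it achieves error $\eps$ with $O(\eps^{-(mn-1)})$
  states, and this is optimal for every choice of labels. For integer
  weights and algebraic $\lambda$ we find the optimal order in terms of
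  the Mahler measure of $1/\lambda$. Finite exact quotients exist for
  all such integer-weighted instances if and only if $1/\lambda$ is a
  Pisot number. The point-wise distance admits exact quotients with
  $2^{mn}$ states, whereas the limit-average distance cannot in general
  be approximated by finite quotients.
\end{abstract}

\section{Introduction}

A designer who works with components often has two things at hand: a
specification $\cB$ of the system to be built, and a specification
$\cA$ of the parts which already exist. The task is to find a part
$\cX$ such that the composition $\cA\|\cX$ refines $\cB$. The
\emph{quotient} of $\cB$ by the \emph{divisor} $\cA$ is a specification
which is refined by precisely these $\cX$.

When transitions carry weights, a candidate may fail narrowly or
badly, and refinement is replaced by a refinement distance $\md$. One
then asks for a quotient $\cQ$ such that
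\begin{equation}
  \label{eq:goal}
  \md(\cX,\cQ)=\md(\cA\|\cX,\cB)\qquad\text{for all }\cX\,.
\end{equation}
Fahrenberg, K{\v r}et{\'\i}nsk{\'y}, Legay and Traonouez~\cite{FKLT}
develop a quantitative theory of non-deterministic specifications. Its
final theorem asserts~\eqref{eq:goal} for a power set construction with
$2^{mn}$ states, where $n$ and $m$ are the numbers of states of $\cA$
and $\cB$. The assertion covers, among others, the point-wise,
discounting and limit-average distances on interval weights. There are
two obstacles to it.

\paragraph{Labels.}
A component may come close to meeting $\cB$ although no component
meets it. Interval labels cannot express this, and the theorem is
already false for specifications with one transition
(Example~\ref{ex:counter}). This obstacle can be removed by enlarging
the set of labels.

\paragraph{Memory.}
Suppose that $\cA$ chooses between two branches, unseen by $\cX$. In
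one branch $\cB$ is violated by $1$ in the first step, and in the other
by $1$ in the second step. With discounting factor $\lambda$, the
distance is $\max(1,\lambda)=1$. A power set construction which
charges each step with its worst violation obtains $1+\lambda$. The
quotient must therefore remember how far each branch lags behind the
worst one. We show that no choice of labels removes this obstacle, and
we measure it exactly.

\paragraph{Our contribution.}
We treat interval weights with additive synchronization, and assume
that the weights of $\cX$ are bounded or that $\cA$ offers every action
in every state. We construct finite quotients, over labels with one
extra coordinate, which never underestimate $\md(\cA\|\cX,\cB)$ and
overestimate it by at most $\eps$. Table~\ref{ta:results} gives their
sizes. There, for algebraic $\lambda$,
\begin{equation}
  \label{eq:R}
  R(\eps)=\eps^{-(1-\theta)}\big(\log\tfrac1\eps\big)^{\nu\theta},
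  \qquad \theta=\frac{\log(1/\lambda)}{\log\mu}\,,
\end{equation}
where $\mu$ is the Mahler measure of $1/\lambda$ and $\nu$ is the
number of its conjugates on the unit circle. For $\lambda=q/p$ in
lowest terms, $R(\eps)=\eps^{-\log q/\log p}$. If $1/\lambda$ is a
Salem number of degree $d$, then $R(\eps)=(\log\frac1\eps)^{d-2}$.

\begin{table}[ht]
  \centering
  \begin{tabular}{lll}
    \hline
    Distance & Weights & States for error $\eps$ \\
    \hline
    discounting, any $\lambda$ & real & $\Theta(\eps^{-(mn-1)})$ \\
    discounting, $\lambda$ algebraic & integer & $\Theta(R(\eps)^{mn-1})$ \\
    discounting, $\eps=0$ & integer & always finite iff $1/\lambda$ is Pisot \\
    point-wise, $\eps=0$ & real & at most $2^{mn}$ \\
    limit-average, $\eps<1/8$ & $0$ and $1$ & not finite in general \\
    \hline
  \end{tabular}
  \caption{\label{ta:results}%
    Size of quotients, for bounded weights of $\cX$ or a total divisor.
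    Upper bounds hold for every instance, with constants depending on
    the instance. The lower bounds for discounting hold for a suitable
    instance of each size $m,n$ with $mn\ge2$.}
\end{table}

The lower bounds hold over arbitrary sets of labels, even if the
quotient only has to be accurate on implementations. Our construction
also yields a conjunction which preserves the discounting distance up
to $\eps$, where \cite{FKLT} has an inequality with possibly infinite
error.

\paragraph{Further related work.}
Boolean quotients go back to Larsen and Xinxin~\cite{LX}. For
non-deterministic divisors they are due to Bene{\v s} et
al.~\cite{BDFKL,BFKLT}, and our way of tracking pairs of states is
adapted from their construction. Quantitative quotients for
deterministic divisors are given in~\cite{WMTS,FL}; see~\cite{Hab} for
an account of this line of work. In~\cite{WMTS} it is also shown that
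weighted modal transition systems have no conjunction which preserves
distances.

The closest work in method is that of Boker and Henzinger~\cite{BH} on
discounted-sum word automata, which builds on weighted
determinization~\cite{Mohri}. The idea of storing gaps between runs,
capping them and rounding them is theirs. Among rational factors, they
show that exact determinization of complete automata is always possible
just when $1/\lambda$ is an integer, and they give lower bounds on
deterministic approximations for each parameter separately. Failures of
closure under maximum and minimum appear in~\cite{BH,CDH}. Our lower
bounds use fooling sets~\cite{Birget}. Since acceptance automata behave
like alternating automata on words, the fooling sets have to be combined
with branching implementations.

The role of Pisot numbers in finite-state arithmetic is
classical~\cite{BF}. We use Garsia's separation argument~\cite{Garsia}
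and a matching count of polynomial values. The exponential growth rate
behind this count is known to be governed by the Mahler
measure~\cite{Peters,BV}. We need the order up to a constant factor and
prove it in the appendix.

\section{Structured Labels}

Let $U$ be a finite set of actions. Our labels are the elements of
$\Sigma=U\times\Real^3$. We write $a_1,a_2,a_3$ for the coordinates, or
\emph{weights}, of a label $a$, and $\mx(a)=\max_ia_i$. Let
\[
  \delta(a,b)=
  \begin{cases}
    \max_i(a_i-b_i) &\text{if $a$ and $b$ have the same action,}\\
    \infty &\text{otherwise,}
  \end{cases}
\]
and let $a\preccurlyeq b$ iff $\delta(a,b)\le0$.

\begin{example}
  An \emph{interval label} $(u,[l,r])$, with real $l\le r$, is
  identified with $(u,(-l,r,0))$. Then
  $\delta((u,[l,r]),(u,[l',r']))=\max(l'-l,r-r',0)$ is the label
  distance of~\cite{FKLT}, and $\preccurlyeq$ is inclusion. The label
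  $(u,(-l,r,-c))$ acts like $(u,[l,r])$, except that it charges every
  interval at least $c$. We abbreviate $(u,[w,w])$ to $(u,w)$. \qed
\end{example}

\subsection{Label operations}

For labels with the same action, $a+b$, $b-a$ and $\min(a,b)$ are taken
coordinate-wise. For a real number $c$, the label $a+c$ has $c$ added
to all coordinates. Labels synchronize by $+$, which on intervals is the
additive synchronization of~\cite{FKLT}. Exchanging two maxima gives
the usual residuation law of max-plus algebra~\cite{CGQ}: for labels
$y,a^j,b^j$ with a common action and reals $c^j$, with $j$ in a finite
non-empty set,
\begin{equation}
  \label{eq:resid}
  \delta\big(y,\min_j(b^j-a^j-c^j)\big)
  =\max_j\big(\delta(a^j+y,b^j)+c^j\big)\,.
\end{equation}

\subsection{The discounting distance}

Fix $0<\lambda<1$ and put $\beta=1/\lambda$. Until
Section~\ref{se:other} we use the distance iterator
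\[
  F(a,b,\alpha)=\max\big(0,\delta(a,b)+\lambda\alpha\big),
  \qquad\alpha\in[0,\infty]\,.
\]
On interval labels $\delta\ge0$, so this is the discounting distance
of~\cite{FKLT}. Enlarging the label set thus changes no distance
between interval specifications.

If $\beta$ is algebraic, let $\chi=a_0\prod_{j=1}^d(z-\beta_j)$ be its
primitive minimal polynomial over $\Int$, with $a_0>0$ and
$\beta_1=\beta$. Its \emph{Mahler measure} is
$\mu=a_0\prod_j\max(1,|\beta_j|)$, and $\nu$ is the number of $j$ with
$|\beta_j|=1$. The number $\beta$ is \emph{Pisot} if $a_0=1$ and
$|\beta_j|<1$ for $j\ge2$, that is, if $\mu=\beta$ and $\nu=0$.
Examples are the integers $2,3,\dots$ and the golden ratio. For
integers $T,H\ge1$ let
\[
  L_T=T^\nu(\mu/\beta)^T,\qquad
  Z_T(H)=\Big\{\sum_{i<T}e_i\beta^i\Bigm|e_i\in\Int,\ |e_i|\le H\Big\}\,.
\]
If $T^\nu\mu^T=\Theta(1/\eps)$ as $\eps\to0$, then
$T=\Theta(\log\frac1\eps)$, and hence
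\begin{equation}
  \label{eq:LR}
  L_T=T^\nu(\mu^T)^{1-\theta}=\Theta(R(\eps))\,.
\end{equation}
The proof of the following lemma is deferred to the appendix.

\begin{lemma}
  \label{le:number}
  Let $\beta>1$ be algebraic.
  \begin{enumerate}
  \item[(a)] For each fixed $H$, distinct elements of $Z_T(H)$ differ
    by $\Omega(1/L_T)$.
  \item[(b)] There is $H_0$ such that $Z_T(H_0)\cap[-1,1]$ has
    $\Omega(L_T)$ elements.
  \end{enumerate}
\end{lemma}

\section{Specification Formalism}

Of the three formalisms of~\cite{FKLT} we use acceptance automata, on
which composition and quotient are defined there.

\subsection{Acceptance automata}

A \emph{non-deterministic acceptance automaton} (NAA) consists of a
finite set $S$ of states, a non-empty set $S^0\subseteq S$ of initial
states, and for each $s\in S$ a finite set $\Tran(s)$ of finite subsets
of $\Sigma\times S$. The elements of $\bigcup\Tran(s)$ are the
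\emph{transitions} of $s$. An NAA is \emph{total} if every state has a
transition for every action. It is an \emph{implementation} if $S^0$
and all $\Tran(s)$ are singletons and all labels have the form $(u,w)$.

The composition $\cA\|\cX$ has pairs of states as states and pairs of
initial states as initial states. The set $\Tran((s,x))$ consists of
the sets
\[
  M\|M'=\{(a+y,(s',x'))\mid(a,s')\in M,\ (y,x')\in M',\
  \text{$a$, $y$ have the same action}\}
\]
with $M\in\Tran(s)$ and $M'\in\Tran(x)$.

\subsection{Refinement distance}

The refinement distance between the states of two NAA is the least
fixed point, with values in $[0,\infty]$, of
\[
  \md(s_1,s_2)=\sup_{M_1\in\Tran(s_1)}\ \inf_{M_2\in\Tran(s_2)}\max
  \begin{cases}
    \sup_{(a_1,t_1)\in M_1}\inf_{(a_2,t_2)\in M_2}F(a_1,a_2,\md(t_1,t_2))\,,\\
    \sup_{(a_2,t_2)\in M_2}\inf_{(a_1,t_1)\in M_1}F(a_1,a_2,\md(t_1,t_2))\,,
  \end{cases}
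\]
where $\sup\emptyset=0$ and $\inf\emptyset=\infty$. The distance
between the two automata is
$\max_{s_1\in S_1^0}\min_{s_2\in S_2^0}\md(s_1,s_2)$.

Given a function $e$ from pairs of states to $[0,\infty]$, we say that
$M_1$ and $M_2$ \emph{match within $r$ under $e$} if each element of
either set has a partner in the other with
$F(a_1,a_2,e(t_1,t_2))\le r$. We call $e$ a \emph{witness} if, whenever
$e(s_1,s_2)<\infty$, each $M_1\in\Tran(s_1)$ matches some
$M_2\in\Tran(s_2)$ within $e(s_1,s_2)$ under $e$. Witnesses are the
prefixed points of the above equation, so $\md$ is the least witness.

A \emph{modal refinement} is a relation on states with the same
matching property, where partners must satisfy $a_1\preccurlyeq a_2$
and have related targets. We write $\cA_1\mr\cA_2$ if some modal
refinement relates each initial state of $\cA_1$ to one of $\cA_2$.
This implies $\md(\cA_1,\cA_2)=0$. For interval labels the converse
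holds too, since the pairs at distance $0$ then form a modal
refinement.

\begin{example}
  \label{ex:counter}
  Let $\cA$, $\cB$ and $\cX$ each have one required transition,
  labeled $(u,[0,2])$, $(u,[1,1])$ and $(u,[0,0])$ respectively, to a
  state with $\Tran=\{\emptyset\}$. Then $\md(\cA\|\cX,\cB)=1$. Suppose
  that $\cQ$ has interval labels and satisfies~\eqref{eq:goal}. Taking
  $\cQ$ as the component gives $\md(\cA\|\cQ,\cB)=0$. But every
  initial transition of $\cA\|\cQ$ carries an interval of length at
  least $2$, so none can serve as partner for the transition of $\cB$.
  Hence $\Tran(q)=\emptyset$ for all initial states $q$ of $\cQ$, and
  $\md(\cX,\cQ)=\infty$, a contradiction. The same argument applies to
  the point-wise distance. \qed
\end{example}

Let $Y\subseteq\Real$ with $0\in Y=-Y$. An NAA or a label is
\emph{over $Y$} if all its weights lie in $Y$. We call $Y$
\emph{sparse} if $Y-Y$ has finitely many points in each bounded
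interval. Finite sets and $\Int$ are sparse.

\begin{definition}
  An NAA $\cQ$ is an \emph{$\eps$-quotient} of $\cB$ by $\cA$ over $Y$
  if for all NAA $\cX$ over $Y$,
  \[
    \md(\cA\|\cX,\cB)\le\md(\cX,\cQ)\le\md(\cA\|\cX,\cB)+\eps\,.
  \]
  It is an \emph{exact quotient} if this holds with $\eps=0$.
\end{definition}

\section{Robust Quotients}
\label{se:upper}

\begin{theorem}
  \label{th:upper}
  Let $\cA$ and $\cB$ be NAA with $n$ and $m$ states, and assume that
  $Y$ is bounded or $\cA$ is total. Let $0<\eps\le\frac12$.
  \begin{enumerate}
  \item[(a)] There is an $\eps$-quotient of $\cB$ by $\cA$ over $Y$
    with $O(\eps^{-(mn-1)})$ states.
  \item[(b)] If $\beta$ is algebraic, $Y$ is sparse, and $Y$ and the
    weights of $\cA$ and $\cB$ lie in $\Rat(\beta)$, then there is one
    with $O(R(\eps)^{mn-1})$ states.
  \item[(c)] If in addition $\beta$ is Pisot, then there is an exact
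    quotient.
  \end{enumerate}
  The constants depend on $\cA$, $\cB$, $Y$ and $\lambda$ only. If
  $\cA$, $\cB$ and $\cX$ have interval labels and $\cX$ is over $Y$,
  then each of these quotients $\cQ$ also satisfies $\cX\mr\cQ$ iff
  $\cA\|\cX\mr\cB$.
\end{theorem}

For a total divisor one may take $Y=\Real$ in~(a), so that $\cX$ is
unrestricted, and $Y=\Int$ in~(b) and~(c). For the rest of this section
we fix $\cA$, $\cB$ and $Y$ as in the theorem. Let $W$ be an integer
upper bound on $Y$ if $Y$ is bounded, and $W=0$ otherwise.

\subsection{Construction}

A \emph{track} is a pair $p=(s,t)$ of a state of $\cA$ and a state of
$\cB$. Let $P$ be the set of tracks and $k=|P|=mn$. For a state $x$ of
a component $\cX$ we write $v(x,p)=\md((s,x),t)$.

Let $G\subseteq[0,\infty)$ be a finite set containing $0$. The states
of the NAA $\cQ(G)$ are the partial functions $g:P\rightharpoonup G$
which are empty or take the value $0$ somewhere. There are at most
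\begin{equation}
  \label{eq:count}
  1+k(|G|+1)^{k-1}
\end{equation}
of them. Intuitively, $\dom g$ holds the tracks which are still
possible, and the \emph{gap} $g(p)$ says how much less track $p$ has
paid than the worst one. The initial states are the zero functions on
the sets $\{(s,\iota(s))\mid s\in S^0_\cA\}$, for all maps
$\iota:S^0_\cA\to S^0_\cB$.

An \emph{obligation} at $g$ is a tuple $(p,a,b,p')$, with
$p=(s,t)\in\dom g$ and \emph{target} $p'=(s',t')$, such that $(a,s')$
is a transition of $s$ and $(b,t')$ is a transition of $t$ with the
same action. A \emph{move} at $g$ is a triple $(u,O,g')$, where $O$ is
a set of obligations at $g$ with action $u$, and $g'$ is a state whose
domain contains their targets. Its label is
\[
  q=\min_{(p,a,b,p')\in O}\big(b-a+\beta g(p)-g'(p')\big)
\]
if $O\ne\emptyset$, and $q=(u,(W,W,W))$ otherwise. If $O\ne\emptyset$
and $y$ has action $u$, then by~\eqref{eq:resid},
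\begin{equation}
  \label{eq:move}
  \delta(y,q)=\max_{(p,a,b,p')\in O}
  \big(\delta(a+y,b)-\beta g(p)+g'(p')\big)\,.
\end{equation}

A set $\Pi$ of moves at $g$ is a \emph{plan} if for every
$p=(s,t)\in\dom g$ and $M_\cA\in\Tran(s)$ there is $M_\cB\in\Tran(t)$
such that
\begin{enumerate}
\item[(i)] for all $(u,O,g')\in\Pi$ and all $(a,s')\in M_\cA$ with
  action $u$, there is $(b,t')\in M_\cB$ with $(p,a,b,(s',t'))\in O$;
\item[(ii)] for all $(b,t')\in M_\cB$, there are $(u,O,g')\in\Pi$ and
  $(a,s')\in M_\cA$ with $(p,a,b,(s',t'))\in O$.
\end{enumerate}
Let $M_\Pi$ be the set of pairs $(q,g')$ given by the moves in $\Pi$.
We define $\Tran(g)=\{M_\Pi\mid\Pi\text{ is a plan at }g\}$.

\subsection{Soundness}

Whatever $G$ is, the quotient never underestimates.

\begin{lemma}
  \label{le:sound}
  For every NAA $\cX$, every state $x$ of $\cX$, every state $g$ of
  $\cQ(G)$ and every $p\in\dom g$, we have
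  $v(x,p)\le\md(x,g)+\beta g(p)$.
\end{lemma}

\begin{proof}
  Let $e(x,p)$ be the minimum of $\md(x,g)+\beta g(p)$ over the states
  $g$ with $p\in\dom g$. We show that $e$ is a witness from $\cA\|\cX$
  to $\cB$. Let $p=(s,t)$, let $e(x,p)$ be finite and attained at $g$,
  and let $M_\cA\in\Tran(s)$ and $M_\cX\in\Tran(x)$. There is a plan
  $\Pi$ such that $M_\cX$ and $M_\Pi$ match within $\md(x,g)$ under
  $\md$. Let $M_\cB$ be the set which $\Pi$ provides for $p$ and
  $M_\cA$.

  Suppose that $(y,x')\in M_\cX$ is a partner of the move $(u,O,g')$
  with label $q$. As $\delta(y,q)$ is finite, $y$ has action $u$. For
  every $(p,a,b,p')\in O$, \eqref{eq:move} gives
  \begin{align*}
    \delta(a+y,b)+\lambda e(x',p')
    &\le\delta(y,q)+\beta g(p)-g'(p')+\lambda\md(x',g')+g'(p')\\
    &\le\md(x,g)+\beta g(p)=e(x,p)\,,
  \end{align*}
  so that $F(a+y,b,e(x',p'))\le e(x,p)$.

  For $(a+y,(s',x'))\in M_\cA\|M_\cX$, take a move which is a partner
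  of $(y,x')$ and apply~(i) to it. For $(b,t')\in M_\cB$, take the move
  and the transition $(a,s')$ given by~(ii), and a partner $(y,x')$ of
  that move. In both cases the above estimate applies. Hence
  $M_\cA\|M_\cX$ and $M_\cB$ match within $e(x,p)$ under $e$.
\end{proof}

\subsection{Accuracy}

We first show that large gaps need not be told apart. Let $\Delta\ge0$
bound $|a_i-b_i|$ for all labels $a$ of $\cA$ and $b$ of $\cB$. If $a$,
$b$ and $y$ have the same action, then
\begin{equation}
  \label{eq:top}
  |\delta(a+y,b)-\mx(y)|\le\Delta\,.
\end{equation}

\begin{lemma}
  \label{le:cap}
  There is an integer $C\ge1$ such that for all $\cX$ over $Y$, all
  states $x$ of $\cX$ and all tracks $p,p'$ with $v(x,p)<\infty$, we
  have $v(x,p)\le v(x,p')+C$.
\end{lemma}

\begin{proof}
  All suprema and infima defining $v$ range over finite sets. So if
  $0<v(x,p)<\infty$, then
  \[
    v(x,p)=\delta(a+y,b)+\lambda v(x',p_1)
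  \]
  for some transition $(y,x')$ of $x$, labels $a$ of $\cA$ and $b$ of
  $\cB$, and track $p_1$. If $Y$ is bounded, the largest finite value
  $V$ of $v$ therefore satisfies $V\le W+\Delta+\lambda V$. Any
  $C\ge(W+\Delta)/(1-\lambda)$ will then do.

  Let $\cA$ be total, and let $E=v(x,p)-v(x,p')$ be maximal among all
  $x,p,p'$ for which both values are finite. Assume that $E>0$ and
  write $v(x,p)$ as above. The first component of $p'$ has a transition
  with the action of $y$, with label $a'$ say. Its composition with
  $(y,x')$ must find a partner, so
  $v(x,p')\ge\delta(a'+y,b')+\lambda v(x',p_2)$ for some $b'$ and
  $p_2$. By~\eqref{eq:top}, $E\le2\Delta+\lambda E$. Any
  $C\ge2\Delta/(1-\lambda)$ will then do.
\end{proof}

We store gaps exactly during the first $T$ steps and round them to
multiples of $\eta$ afterwards. Let $T\ge0$ be an integer, $\eta>0$,
and $K\subseteq\Real$ a finite set containing $0$. Let
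\[
  K_0=\{\delta(a+y,b)-\mx(y)\}\,,
\]
where $a$ ranges over the labels of $\cA$, $b$ over those of $\cB$ and
$y$ over the labels over $Y$, all three with the same action. If $T>0$,
we require $K_0\cup(K_0-C)\subseteq K$. Define
\begin{equation}
  \label{eq:G}
  E_t=\Big\{\sum_{i<t}e_i\beta^i\Bigm|e_i\in K\Big\},\qquad
  G=\{C\}\cup\Big(\big(\eta\Int\cup(E_T-E_T)\big)\cap[0,C]\Big)\,.
\end{equation}
Note that $\{0\}=E_0\subseteq E_1\subseteq\cdots$. For non-empty $g$,
let
\[
  \Phi(x,g)=\max_{p\in\dom g}\big(v(x,p)-\beta g(p)\big)\,.
\]
This is non-negative, because $g$ takes the value $0$. Let
$\Phi(x,\emptyset)$ be $0$ if $Y$ is bounded and $\infty$ otherwise.

\begin{lemma}
  \label{le:accurate}
  Let $G$ be as in~\eqref{eq:G}, let $\cX$ be over $Y$, and let $g$ be
  a state of $\cQ(G)$ all of whose values are $0$. Then
  $\md(x,g)\le\Phi(x,g)+\lambda^T\eta/(1-\lambda)$ for all states $x$
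  of $\cX$.
\end{lemma}

\begin{proof}
  Consider any $x$ and any state $g$ with $\Phi(x,g)<\infty$, and let
  $M_\cX\in\Tran(x)$.

  \emph{The plan.} To each $(y,x')\in M_\cX$ we associate a move
  $(u,O,g')$. Here $u$ is the action of $y$, and $O$ consists of all
  obligations $(p,a,b,p')$ at $g$ with action $u$ for which
  \begin{equation}
    \label{eq:good}
    F(a+y,b,v(x',p'))\le v(x,p)\,.
  \end{equation}
  The domain of $g'$ is the set of targets of $O$. If it is non-empty,
  let
  \[
    \kappa(p')=\max_{(p,a,b,p')\in O}\big(\delta(a+y,b)-\beta g(p)\big),
    \qquad c=\max\kappa,\qquad
    \hat g(p')=\min\big(C,c-\kappa(p')\big)\,,
  \]
  where the first maximum is over the obligations with target $p'$. Let
  $g'(p')$ be the largest element of $G$ not above $\hat g(p')$. Then
  $g'$ takes the value $0$, so it is a state. The \emph{rounding error}
  $\rho=\max(\hat g-g')$ is at most $\eta$. If $O=\emptyset$, put
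  $\rho=0$.

  These moves form a plan. Indeed, given $p=(s,t)\in\dom g$ and
  $M_\cA\in\Tran(s)$, choose $M_\cB\in\Tran(t)$ which matches
  $M_\cA\|M_\cX$ within the finite value $v(x,p)$. Every pair of
  partners satisfies~\eqref{eq:good}, and the two directions of the
  match give (i) and~(ii).

  \emph{The cost of a move.} We claim that the label $q$ of the move
  associated with $(y,x')$ satisfies
  \begin{equation}
    \label{eq:step}
    \delta(y,q)+\lambda\Phi(x',g')\le\Phi(x,g)+\rho\,.
  \end{equation}
  Suppose first that $O=\emptyset$. Then $g$ is empty or, by~(i), $\cA$
  is not total. In both cases $Y$ is bounded, so $\delta(y,q)\le0$ and
  $\Phi(x',g')=0$.

  Now let $O\ne\emptyset$. By~\eqref{eq:move},
  $\delta(y,q)=\max(\kappa+g')=c$. Thus the left-hand side
  of~\eqref{eq:step} is the maximum of $c-g'(p')+\lambda v(x',p')$ over
  the targets $p'$. By~\eqref{eq:good}, each target satisfies
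  \begin{equation}
    \label{eq:kappa}
    \kappa(p')+\lambda v(x',p')\le\Phi(x,g)\,.
  \end{equation}
  If $c-\kappa(p')\le C$, then $c-g'(p')\le\kappa(p')+\rho$, and
  \eqref{eq:kappa} gives the bound. Otherwise $g'(p')=C$. Choose $p^*$
  with $\kappa(p^*)=c$. As $v(x',p')$ is finite, Lemma~\ref{le:cap}
  gives $c-C+\lambda v(x',p')\le c+\lambda v(x',p^*)$, and we
  apply~\eqref{eq:kappa} to $p^*$. This proves~\eqref{eq:step}.

  \emph{The rounding errors.} Call a state $g$ \emph{$t$-exact} if it
  is empty or $g=\max h-h$ for some $h:\dom g\to E_t$. Suppose that $g$
  is $t$-exact, with $t<T$, and that $O\ne\emptyset$. Then $\kappa$
  differs by a constant from the function
  \[
    h_1(p')=\max_{(p,a,b,p')\in O}
    \big(\beta h(p)+\delta(a+y,b)-\mx(y)\big)\,,
  \]
  whose values lie in $\beta E_t+K_0$. Hence
  $h'=\max(h_1,\max h_1-C)$ has values in $E_{t+1}$, and
  $\hat g=\max h'-h'$. The values of $\hat g$ thus lie in $G$, so
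  $\rho=0$ and $g'$ is $(t+1)$-exact. This conclusion also holds if
  $O=\emptyset$.

  Let $\ell(g)$ be the least $t<T$ for which $g$ is $t$-exact, and
  $\ell(g)=T$ if there is none. Put
  $\gamma(g)=\lambda^{T-\ell(g)}\eta/(1-\lambda)$. If $\ell(g)<T$, then
  $\rho=0$ and $\ell(g')\le\ell(g)+1$. If $\ell(g)=T$, then
  $\rho\le\eta$ and $\gamma(g')\le\gamma(g)=\eta/(1-\lambda)$. In both
  cases $\rho+\lambda\gamma(g')\le\gamma(g)$. Together
  with~\eqref{eq:step}, this shows that $\Phi(x,g)+\gamma(g)$ is a
  witness from $\cX$ to $\cQ(G)$, each transition of $M_\cX$ being the
  partner of its own move. Zero functions have $\ell(g)=0$, and the
  lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
  By the choice of the initial states of $\cQ(G)$,
  \begin{equation}
    \label{eq:init}
    \md(\cA\|\cX,\cB)=\max_{x\text{ initial}}\ \min_{g\text{ initial}}\Phi(x,g)\,.
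  \end{equation}
  By Lemmas~\ref{le:sound} and~\ref{le:accurate}, $\cQ(G)$ is therefore
  a quotient with error $\lambda^T\eta/(1-\lambda)$. By~\eqref{eq:count}
  it has $O(|G|^{mn-1})$ states.

  For~(a), take $T=0$ and $\eta=(1-\lambda)\eps$. Then $|G|=O(1/\eps)$.

  For~(b), each element of $K_0$ has the form $(y_i-y_j)+(a_i-b_i)$ and
  lies in $[-\Delta,\Delta]$. As $Y$ is sparse, $K_0$ is a finite subset
  of $\Rat(\beta)$. Take $K=\{0\}\cup K_0\cup(K_0-C)$. For some integer
  $N\ge1$, all elements of $N(K-K)$ are integer polynomials in $\beta$
  of degree less than $d$. Hence $N(E_T-E_T)\subseteq Z_{T+d}(H)$ for
  some $H$ independent of $T$. By Lemma~\ref{le:number}(a), $E_T-E_T$
  has $O(L_T)$ points in $[0,C]$. With $\eta=1/\lceil L_T\rceil$ we get
  $|G|=O(L_T)$ and an error of $\Theta(T^{-\nu}\mu^{-T})$. We take the
  least $T\ge1$ for which the error is at most $\eps$ and
  apply~\eqref{eq:LR}.

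  For~(c), we have $L_T=1$ and $\eta=1$. The sets $G$ increase with $T$
  and have bounded size, so they are eventually constant. The resulting
  automaton has error at most $\lambda^T/(1-\lambda)$ for all large
  $T$, hence error $0$.

  Finally, let $\cA$, $\cB$ and $\cX$ have interval labels. If
  $\cX\mr\cQ$, then $\md(\cA\|\cX,\cB)\le\md(\cX,\cQ)=0$, so
  $\cA\|\cX\mr\cB$. For the converse, consider the pairs $(x,g)$ for
  which all values of $g$ are $0$ and $\Phi(x,g)=0$. For such a pair,
  \eqref{eq:good} forces $\delta(a+y,b)=0$ and $v(x',p')=0$. So in the
  plan of Lemma~\ref{le:accurate}, $y\preccurlyeq q$ and $(x',g')$ is
  again such a pair. These pairs thus form a modal refinement. If
  $\cA\|\cX\mr\cB$, then by~\eqref{eq:init} it relates every initial
  state of $\cX$ to one of $\cQ$.
\end{proof}

\subsection{Conjunction}

\begin{corollary}
  For all NAA $\cB_1$, $\cB_2$ and all $\eps>0$ there is an NAA $\cC$
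  such that for all NAA $\cX$,
  \[
    \max_{i=1,2}\md(\cX,\cB_i)\le\md(\cX,\cC)\le\max_{i=1,2}\md(\cX,\cB_i)+\eps\,.
  \]
  If $\beta$ is Pisot and $\cB_1$, $\cB_2$ have weights in
  $\Rat(\beta)$, then there is $\cC$ for which this holds with $\eps=0$
  for all $\cX$ over $\Int$.
\end{corollary}

\begin{proof}
  Let $\cA$ be the implementation with one state $s$ and a loop $(u,0)$
  for each $u\in U$. It is total, and $\cA\|\cX$ is isomorphic to
  $\cX$. Let $\cB$ be the disjoint union of $\cB_1$ and $\cB_2$. Take
  $\cQ(G)$ from Theorem~\ref{th:upper}(a) or~(c), but let its initial
  states be the zero functions on the sets $\{(s,t_1),(s,t_2)\}$, with
  $t_i$ initial in $\cB_i$. The right-hand side of~\eqref{eq:init} then
  equals $\max_i\md(\cX,\cB_i)$, and Lemmas~\ref{le:sound}
  and~\ref{le:accurate} apply as before.
\end{proof}

\section{Optimality}

We now show that the bounds of Theorem~\ref{th:upper} cannot be
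improved, not even by other labels. A \emph{competitor} is an
acceptance automaton $\cQ$ with finitely many states over an arbitrary
set of labels. It comes with an arbitrary value
$\delta(y,b)\in\Real\cup\{\infty\}$ for each implementation label $y$
and each of its own labels $b$. It may have infinitely many
transitions. The distance from an implementation to $\cQ$ is defined by
the same equations as before. We call $\cQ$ \emph{$\eps$-accurate} on a
class of implementations if $\md(\cX,\cQ)$ is within $\eps$ of
$\md(\cA\|\cX,\cB)$ for all $\cX$ in the class.

\begin{theorem}
  \label{th:lower}
  For all $\lambda$ and all $m,n\ge1$ with $mn\ge2$, there are a finite
  set of actions, a total NAA $\cA$ with $n$ states and an NAA $\cB$
  with $m$ states, both labeled with integer intervals, such that the
  following hold as $\eps\to0$.
  \begin{enumerate}
  \item[(a)] Competitors which are $\eps$-accurate on implementations
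    over $[-1,1]$ have $\Omega(\eps^{-(mn-1)})$ states.
  \item[(b)] If $\beta$ is algebraic, competitors which are
    $\eps$-accurate on implementations over $\{0\}$ have
    $\Omega(R(\eps)^{mn-1})$ states.
  \item[(c)] If $\beta$ is not Pisot, no competitor is $0$-accurate on
    implementations over $\{0\}$.
  \end{enumerate}
\end{theorem}

\subsection{Independent tracks}

We build $\cA$ and $\cB$ so that all $k=mn$ tracks can be charged
independently. Let $H\ge1$ be an integer, to be chosen later, and let
$J=\lceil2H/(1-\lambda)\rceil$. Let
$P=\{1,\dots,n\}\times\{1,\dots,m\}$. The actions are $\sharp$ and all
functions $e:P\to\{0,\dots,H\}$.

The states of $\cA$ are $1,\dots,n$, all of them initial. The only
element of $\Tran(s)$ consists of loops at $s$, labeled $(\sharp,jJ)$
for $j=1,\dots,m$ and $(e,sJ)$ for all $e$. The states of $\cB$ are
$1,\dots,m$, and $1$ is initial. The elements of $\Tran(t)$ are
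\begin{itemize}
\item the empty set,
\item the set $\{((\sharp,jJ),j)\mid j=1,\dots,m\}$, and
\item the singletons $\{((e,[iJ+e(i,t),iJ+H]),t)\}$, for all $e$ and
  $i=1,\dots,n$.
\end{itemize}

A \emph{letter} is a label $(e,w)$ with $0\le w\le1$. Its \emph{cost}
on a track $p$ is $\max(0,e(p)-w)$. For a word $\sigma$ of letters, let
$\val_p(\sigma)$ be the sum over $i\ge1$ of $\lambda^i$ times the cost
on $p$ of the $i$-th letter. A \emph{test} is an acyclic implementation
in which all transitions leaving a state have the same label. The
initial state must have a transition, labeled $(\sharp,0)$, and all
other states use letters. We write $\sharp\sigma$ for the label
sequence $(\sharp,0)\sigma$, and also for the test which is a single
path with these labels.

\begin{lemma}
  \label{le:test}
  For a test $\cX$, the distance $\md(\cA\|\cX,\cB)$ is the maximum of
  $\val_p(\sigma)$ over all $p\in P$ and all paths $\sharp\sigma$ from
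  the initial state of $\cX$.
\end{lemma}

\begin{proof}
  At a state $x$ without transitions, $v(x,p)=0$. Let $x$ have
  transitions labeled $(e,w)$, and let $p=(s,t)$. The composition has
  transitions labeled $(e,sJ+w)$, so $\cB$ must answer with one of its
  singletons for $e$. For $i=s$ the label distance is the cost of
  $(e,w)$ on $p$, which is at most $H$. For $i\ne s$ it is at least
  $J-H\ge H$. Hence $v(x,p)$ is this cost plus $\lambda$ times the
  maximum of $v(x',p)$ over the successors $x'$. In particular,
  $v(x,p)\le J$ for all non-initial $x$.

  At the initial state $x_0$, it is therefore optimal to pair equal
  labels $(\sharp,jJ)$. So $v(x_0,(s,1))$ is the maximum of
  $\lambda v(x',(s,j))$ over all $j$ and all successors $x'$. It
  remains to take the maximum over $s$.
\end{proof}

\subsection{Combs}

When a path is compared with a competitor, its one transition must be
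the partner of \emph{all} transitions in the chosen set. We therefore
cannot simply exchange the suffixes of two paths, and use the following
tests instead.

Let $\pi,\sigma,\sigma'$ be words of letters. Let $x_0,x_1,\dots$ be
the states of the path $\sharp\pi\sigma$, and let $y_1,\dots,y_l$ be
the labels of $\sharp\pi$. The \emph{comb} of $(\pi,\sigma,\sigma')$
keeps $x_1,x_2,\dots$ with their transitions and adds states
$x'_0,\dots,x'_l$, of which $x'_0$ is initial. For $i<l$, the state
$x'_i$ has two transitions labeled $y_{i+1}$, one to $x'_{i+1}$ and one
to $x_{i+1}$. At $x'_l$ begins a new path labeled $\sigma'$. The comb
is a test and contains the path $\sharp\pi\sigma'$. We write
$\md(\sigma,q)$ for the distance from the first state of a path labeled
$\sigma$ to a state $q$.

\begin{lemma}
  \label{le:comb}
  Let $\cQ$ be a competitor with $\md(\sharp\pi\sigma,\cQ)<r<\infty$.
  There are a state $q$ of $\cQ$ and a real $r'\ge\md(\sigma,q)$ such
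  that, for every $\sigma'$ with $\md(\sigma',q)\le r'$, the comb of
  $(\pi,\sigma,\sigma')$ has distance at most $r$ to $\cQ$.
\end{lemma}

\begin{proof}
  Let $r_0=r$ and choose an initial state $q_0$ with
  $\md(x_0,q_0)<r_0$. Suppose that $\md(x_i,q_i)<r_i$ and $i<l$. Then
  there is a non-empty $M_i\in\Tran(q_i)$ such that
  $F(y_{i+1},b,\md(x_{i+1},q))<r_i$ for all $(b,q)\in M_i$. Pick any
  $(b_{i+1},q_{i+1})\in M_i$ and put
  $r_{i+1}=\beta(r_i-\delta(y_{i+1},b_{i+1}))$. Then
  $\md(x_{i+1},q_{i+1})<r_{i+1}$. We take $q=q_l$ and $r'=r_l$.

  In the comb, $\md(x'_l,q_l)\le r_l$ by assumption. If
  $\md(x'_{i+1},q_{i+1})\le r_{i+1}$, then the transitions of $x'_i$
  match $M_i$ within $r_i$: the one to $x_{i+1}$ is a partner of every
  element of $M_i$, and the one to $x'_{i+1}$ is a partner of
  $(b_{i+1},q_{i+1})$. By downward induction, $\md(x'_0,q_0)\le r$.
\end{proof}

Enumerate the tracks as $p_1,\dots,p_k$. For a finite set
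$Z\subseteq[-1,1]$, let $\Xi(Z)$ be the set of $\xi\in\Real^k$ with
$\xi_1,\dots,\xi_{k-1}\in Z$ and $\sum_j\xi_j=0$. All coordinates of
such a vector lie in $[-k,k]$.

\begin{lemma}
  \label{le:fool}
  Let $\eps,\tau>0$ and $c\in\Real$, and assume that distinct points of
  $Z$ differ by more than $5k\eps/\tau$. Suppose that there are words
  $\pi_\xi,\sigma_\xi$, for $\xi\in\Xi(Z)$, such that
  \[
    \big|\val_{p_j}(\pi_\xi\sigma_{\xi'})-c-\tau(\xi_j-\xi'_j)\big|\le\eps
    \qquad\text{for all }\xi,\xi',j\,.
  \]
  Then every competitor which is $\eps$-accurate on the tests built
  from the letters of these words has at least $|Z|^{k-1}$ states.
\end{lemma}

\begin{proof}
  By Lemma~\ref{le:test},
  $\md(\sharp\pi_\xi\sigma_\xi,\cQ)\le c+2\eps$. Apply
  Lemma~\ref{le:comb} with $r=c+3\eps$ to obtain $q_\xi$ and $r'_\xi$.
  Suppose that $q_\xi=q_{\xi'}$ for some $\xi\ne\xi'$, named so that
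  $r'_{\xi'}\le r'_\xi$. Then $\md(\sigma_{\xi'},q_\xi)\le r'_\xi$, so
  the comb $\cX$ of $(\pi_\xi,\sigma_\xi,\sigma_{\xi'})$ has
  $\md(\cX,\cQ)\le c+3\eps$. Hence $\md(\cA\|\cX,\cB)\le c+4\eps$.

  The coordinates of $\xi-\xi'$ add up to $0$, and one of them exceeds
  $5k\eps/\tau$ in absolute value. So $\xi_j-\xi'_j>5\eps/\tau$ for
  some $j$, and $\val_{p_j}(\pi_\xi\sigma_{\xi'})>c+4\eps$. This
  contradicts Lemma~\ref{le:test}. The states $q_\xi$ are thus pairwise
  distinct.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
  If $\beta$ is algebraic, let $H_0$ be as in Lemma~\ref{le:number}(b);
  otherwise let $H_0=\lceil\beta\rceil$. Let
  $H_1=k\max(H_0,\lceil\beta\rceil)$ and $H=2H_1$.

  For~(a), note that for every track $p$ and every $w\in[0,1]$ there is
  a letter with cost $w$ on $p$ and cost $0$ elsewhere, namely $(e,1-w)$
  with $e$ the indicator function of $p$. Let $\pi_\xi$ and $\sigma_\xi$
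  consist of $k$ such letters each. The $j$-th letter of $\pi_\xi$
  costs $\lambda^{2k-j}(1+\xi_j/k)/2$ on $p_j$, and the $j$-th letter
  of $\sigma_\xi$ costs $\lambda^{k-j}(1-\xi_j/k)/2$ on $p_j$. Then
  \[
    \val_{p_j}(\pi_\xi\sigma_{\xi'})=\lambda^{2k}+\tau(\xi_j-\xi'_j),
    \qquad\tau=\lambda^{2k}/(2k)\,.
  \]
  We apply Lemma~\ref{le:fool} to the multiples of $6k\eps/\tau$ in
  $[-1,1]$, of which there are $\Omega(1/\eps)$.

  For~(b) and~(c), let $Z=Z_T(H_0)\cap[-1,1]$, and choose $T'\ge1$ with
  $\lambda^{T'}\le\eps$. For $\xi\in\Xi(Z)$ there are integers
  $e_{j,i}$ and $e'_{j,i}$ in $[-H_1,H_1]$ such that
  \[
    \xi_j=\sum_{i=1}^Te_{j,i}\beta^{T-i},\qquad
    \Big|\xi_j-\sum_{i=1}^{T'}e'_{j,i}\lambda^i\Big|\le\eps\,.
  \]
  The first expansion exists because $\xi_j\in Z_T(kH_0)$. The second
  is the greedy expansion of $|\xi_j|\le k$ in base $\beta$, taken with
  the sign of $\xi_j$; its digits are at most $k\beta$. Let the $i$-th
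  letter of $\pi_\xi$, for $i\le T$, have action
  $p_j\mapsto H_1+e_{j,i}$. Let the $i$-th letter of $\sigma_\xi$, for
  $i\le T'$, have action $p_j\mapsto H_1-e'_{j,i}$. All these letters
  have weight $0$. The words satisfy the inequality of
  Lemma~\ref{le:fool} with $\tau=\lambda^T$ and
  $c=H_1\sum_{i=1}^{T+T'}\lambda^i$.

  If $\beta$ is algebraic, then by Lemma~\ref{le:number}(a) there is
  $c_0>0$ such that the separation hypothesis of Lemma~\ref{le:fool}
  holds whenever $\eps\le c_0T^{-\nu}\mu^{-T}$. For the largest such
  $T$, Lemma~\ref{le:number}(b) and~\eqref{eq:LR} give
  $|Z|=\Omega(R(\eps))$. This proves~(b).

  A $0$-accurate competitor is $\eps$-accurate for all $\eps>0$, so it
  has at least $|Z|^{k-1}$ states for every $T$. For~(c) it therefore
  suffices that $|Z|$ is unbounded. If $\beta$ is algebraic but not
  Pisot, then $L_T\to\infty$ and Lemma~\ref{le:number}(b) applies. If
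  $\beta$ is transcendental, the sums $\sum_{i<T}e_i\beta^i$ with
  $0\le e_i\le H_0$ are pairwise distinct and lie in an interval of
  length $O(\beta^T)$. Some unit interval contains
  $\Omega((H_0+1)^T/\beta^T)$ of them, and subtracting one of these from
  the others gives elements of $Z$.
\end{proof}

\section{Other Distances}
\label{se:other}

The two other quantitative distances listed in~\cite{FKLT} lie on
opposite sides of the discounting one.

\subsection{Point-wise distance}

Here $F(a,b,\alpha)=\max(\delta(a,b),\alpha)$. No gaps are needed, and
a power set construction suffices once the labels are enlarged.

\begin{theorem}
  If $Y$ is bounded or $\cA$ is total, then for the point-wise distance,
  $\cQ(\{0\})$ is an exact quotient of $\cB$ by $\cA$ over $Y$. It has
  $2^{mn}$ states.
\end{theorem}

\begin{proof}
  All gaps are $0$, so for a move with $O\ne\emptyset$, \eqref{eq:move}
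  reads $\delta(y,q)=\max_O\delta(a+y,b)$. Let $e(x,p)$ be the minimum
  of $\md(x,g)$ over the $g$ with $p\in\dom g$. Every obligation of the
  move satisfies $F(a+y,b,e(x',p'))\le F(y,q,\md(x',g'))$. With this
  estimate, the last paragraph of the proof of Lemma~\ref{le:sound}
  shows that $e$ is a witness. Hence $\Phi(x,g)\le\md(x,g)$ for
  non-empty $g$.

  Conversely, define $O$ by~\eqref{eq:good} and let $g'$ be the zero
  function on its targets. As in Lemma~\ref{le:accurate}, these moves
  form a plan, and a move with $O=\emptyset$ has
  $F(y,q,\Phi(x',g'))=0$. For the other moves,
  \[
    F(y,q,\Phi(x',g'))=\max_OF(a+y,b,v(x',p'))\le\Phi(x,g)\,.
  \]
  So $\Phi$ is a witness, and we conclude by~\eqref{eq:init}.
\end{proof}

\subsection{Limit-average distance}

Let $D_0=0$, and let $D_{j+1}$ be the right-hand side of the equation
for $\md$, with $F(a_1,a_2,\md(t_1,t_2))$ replaced by
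$\delta(a_1,a_2)+D_j(t_1,t_2)$. Unfolding the definition
in~\cite{FKLT}, the limit-average distance between two automata is
\[
  \liminf_{j\to\infty}\ \frac1j\max_{s_1\in S_1^0}\min_{s_2\in S_2^0}D_j(s_1,s_2)\,.
\]
We assume $\delta\ge0$ here, so that $D_j$ is non-decreasing in $j$.

\begin{theorem}
  There are $\cA$ with two states and $\cB$ with one state, labeled with
  the numbers $0$ and $1$, with the following property. For the
  limit-average distance and $\eps<1/8$, no competitor with finitely
  many transitions and $\delta\ge0$ is $\eps$-accurate on
  implementations over $\{0\}$.
\end{theorem}

\begin{proof}
  Let $\cA$ be an implementation whose initial state has loops
  $(\work,0)$ and $(\reset,0)$, and a transition $(\work,0)$ to a second
  state. That state has only a loop $(\work,1)$. The state of $\cB$
  allows every subset of the loops $(\work,0)$ and $(\reset,0)$. For an
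  implementation $\cX$ over $\{0\}$, the value $D_j$ from $\cA\|\cX$ to
  $\cB$ is the largest weight of a path of length at most $j$. So
  $\md(\cA\|\cX,\cB)$ is $1$ if $\cX$ has a reachable cycle of
  $\work$-transitions, and $0$ otherwise.

  Suppose that $\cQ$ has $N$ states and is accurate to less than $1/8$.
  Let $\cX$ be the cycle with actions $\work^{2N}\reset$. Let $x_i$ be
  its state after $i$ steps and $y_i$ the label leaving $x_i$. Choose
  $\alpha$ with $\md(\cX,\cQ)<\alpha<1/8$. For infinitely many $j$ there
  is an initial state $q_0$ with $D_j(x_0,q_0)\le\alpha j$. Fix such a
  $j$ and let $h=\lfloor j/2\rfloor$. For $i<h$, choose
  $M_i\in\Tran(q_i)$ attaining $D_{j-i}(x_i,q_i)$, and any
  $(b_i,q_{i+1})\in M_i$. Call $\delta(y_i,b_i)$ the cost of step $i$.
  The $h$ steps cost at most $\alpha j$ in total, and as $j-i-1\ge h$,
  \begin{equation}
    \label{eq:tooth}
    \delta(y_i,b)+D_h(x_{i+1},q)\le\alpha j\qquad\text{for all }(b,q)\in M_i\,.
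  \end{equation}

  In a block of $2N$ $\work$-steps, jump from the current state of $\cQ$
  to its last occurrence in the block, take one step, and repeat. This
  splits the block into closed walks in $\cQ$ and at most $N-1$ single
  steps. The closed walks cover at least $N+1$ of the $2N+1$ steps of
  each period, hence at least $h/2$ steps if $j$ is large. For large
  $j$, one of them thus has mean cost at most $2\alpha j/h\le5\alpha$.
  Remove all loops from the walk which leads from $q_0$ to it. This
  leaves a lasso in $\cQ$ with at most $3N$ steps.

  Extend $\cX$ to an implementation $\cX'$ by adding a state $x'_i$ for
  each step $i$ of the lasso, the first of them being the new initial
  state. The state $x'_i$ has two transitions labeled $y_i$, one to the
  next new state along the lasso and one to $x_{i+1}$. Then $\cX'$ has a
  reachable $\work$-cycle, so $\md(\cX',\cQ)>7/8$.

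  On the other hand, let $\cQ$ answer with $M_i$ at $(x'_i,q_i)$. The
  transition to $x_{i+1}$ is a partner of all elements of $M_i$,
  by~\eqref{eq:tooth}, and the other transition is a partner of
  $(b_i,q_{i+1})$. By induction on the horizon, $D_h$ at the initial
  states is at most $\alpha j$ plus the cost of $h$ steps along the
  lasso. This is at most $7\alpha h+O(1)$, with a constant independent
  of $j$. Up to isomorphism only finitely many $\cX'$ can arise, so one
  of them arises for infinitely many $j$. For this one,
  $\md(\cX',\cQ)\le7\alpha<7/8$, a contradiction.
\end{proof}

\section{Conclusion}

For additive interval weights, and components with bounded weights or a
total divisor, we have determined when a finite quotient can preserve
refinement distance. The point-wise distance needs only richer labels.
The discounting distance needs memory for $mn-1$ gaps, and for integer
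weights the arithmetic of $1/\lambda$ decides how many values each gap
must take. For the limit-average distance no finite memory suffices in
general.

Some questions remain. For integer weights and transcendental
$\lambda$, we have the upper bound $O(\eps^{-(mn-1)})$ and know that
exact quotients need not exist, but we have not determined the optimal
order. We have counted states only; the sets $\Tran(g)$ are described by
conditions (i) and~(ii) and can be much larger when listed. We have also
not treated synchronizations other than addition.

\section*{Appendix: Proof of Lemma~\ref{le:number}}

The sum $\sum_{i<T}|\beta_j|^i$ is $\Theta(|\beta_j|^T)$, $T$ or
$\Theta(1)$, according as $|\beta_j|$ is greater than, equal to or less
than $1$. Hence
\begin{equation}
  \label{eq:prod}
  a_0^T\prod_{j\ge2}\ \sum_{i<T}|\beta_j|^i=\Theta(L_T)\,.
\end{equation}

\medskip\noindent\underline{Part (a).}
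This is Garsia's argument~\cite{Garsia}. The difference of two distinct
elements of $Z_T(H)$ is $f(\beta)\ne0$, for an integer polynomial $f$ of
degree less than $T$ with coefficients in $[-2H,2H]$. The resultant
$a_0^{\deg f}\prod_jf(\beta_j)$ is a non-zero integer.
By~\eqref{eq:prod}, $1\le|f(\beta)|\cdot O(L_T)$.

\medskip\noindent\underline{Part (b).}
We may assume $T\ge d$. Let $V=\Real[z]/(\chi)$, a real vector space of
dimension $d$. An element $w\in V$ is given by its values $w(\beta_j)$,
which are arbitrary subject to
$w(\overline{\beta_j})=\overline{w(\beta_j)}$. Let $\Lambda_T$ be the
image in $V$ of the integer polynomials of degree less than $T$. It is a
finitely generated subgroup of $\Rat[z]/(\chi)$ which spans $V$, hence a
lattice.

The group $\Lambda_{T+1}/\Lambda_T$ is generated by $z^T$. For an
integer $i\ne0$, we have $iz^T\in\Lambda_T$ iff $\chi$ divides an
integer polynomial with leading term $iz^T$. By Gauss's lemma, this
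holds iff $a_0$ divides $i$. So the index is $a_0$, and $\Lambda_T$ has
covolume $\Theta(a_0^{-T})$.

Choose $0<\rho\le1$ so that each $w$ with $|w(\beta_j)|\le\rho$ for all
$j$ is represented by a real polynomial of degree less than $d$ with
coefficients in $[-1,1]$. Let $I=\lfloor T/d\rfloor$ and
$r_j=\sum_{i<I}|\beta_j|^{di}\ge1$, and define
\[
  B_T=\{w\in V\mid|w(\beta_1)|\le\rho,\ \ |w(\beta_j)|\le\rho r_j\text{ for }j\ge2\}\,.
\]
This is a symmetric convex body whose volume is proportional to
$\prod_{j\ge2}r_j$. Each $r_j$ has the same order as
$\sum_{i<T}|\beta_j|^i$, so by~\eqref{eq:prod}, the volume of $B_T$
divided by the covolume of $\Lambda_T$ is $\Theta(L_T)$. Blichfeldt's
principle~\cite{Blichfeldt} says that a bounded measurable set has a
translate which contains at least as many lattice points as its volume
divided by the covolume. Apply it to $\frac12B_T$ and subtract one of
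the points from all of them. This gives $\Omega(L_T)$ points in
$\Lambda_T\cap B_T$.

Let $w\in\Lambda_T\cap B_T$. For $i<I$, define $w_i\in V$ by
\[
  w_i(\beta_j)=w(\beta_j)\,(|\beta_j|/\beta_j)^{di}/r_j\,.
\]
Then $|w_i(\beta_j)|\le\rho$ for all $j$, and $w=\sum_{i<I}z^{di}w_i$.
So $w$ is represented by a real polynomial $\tilde f$ of degree less
than $T$ with coefficients in $[-1,1]$. It is also represented by an
integer polynomial $f_0$ of degree less than $T$. Write
$f_0-\tilde f=\chi\tilde h$, and let $h$ be obtained from $\tilde h$ by
rounding each coefficient to a nearest integer. Then
\[
  f=f_0-\chi h=\tilde f+\chi(\tilde h-h)
\]
is an integer polynomial of degree less than $T$ which represents $w$.
Its coefficients are bounded by $H_0=1+\|\chi\|_1$, where $\|\chi\|_1$
is the sum of the absolute values of the coefficients of $\chi$. Hence
$w(\beta)\in Z_T(H_0)\cap[-1,1]$. As $\chi$ is the minimal polynomial
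of $\beta$, distinct elements of $\Lambda_T$ have distinct values at
$\beta$. \qed

\end{document}
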